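# Positive Decomposition of Geodesic Kernels and Its Failure from Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a geodesic kernel on a Riemannian manifold, such as the Gaussian or the Laplacian kernel, is a difference of two positive definite (PD) kernels. An indefinite kernel has a reproducing kernel Krein space exactly when such a *positive decomposition* exists. We prove that it exists on every complete surface. On every closed manifold of dimension $n\ge3$, however, it fails at all bandwidths for an open dense set of metrics. For compact symmetric spaces we give a necessary and sufficient condition. When the fundamental group is finite, the condition holds only for products of spheres and real projective planes, which excludes $SO(3)$ and all real Grassmannians of dimension at least three. We also evaluate the failure on $N$ random points: for generic metrics, the negative eigenvalues of the Gram matrix have total size $\Theta(N\log N)$ if $n=3$ and $\Theta(N^{3(n-1)/(2n)})$ if $n\ge4$.

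## 1 INTRODUCTION

Rotations, subspaces and shapes are common data in machine learning, and they lie on Riemannian manifolds. The simplest way to apply kernel methods to them is to put the geodesic distance $d$ into a familiar kernel. This gives the Gaussian kernel $\exp(-\lambda d^2)$ and the Laplacian kernel $\exp(-\lambda d)$.

These kernels are often not positive definite (PD). Feragen et al. (2015) showed that the Gaussian kernel is PD for all $\lambda$ only on flat spaces. Feragen and Hauberg (2016) then asked what happens for particular bandwidths and for finite random samples. It is now known that no bandwidth makes the Gaussian kernel PD on a closed manifold that is not simply connected (Li, 2023) or on a compact symmetric space (Da Costa et al., 2023b).

A standard remedy is to replace the Hilbert space by a *reproducing kernel Krein space* (RKKS). Representer theorems, support vector machines and ridge regression extend to this setting (Ong et al., 2004; Loosli et al., 2016; Oglic and Gärtner, 2018). The kernel only has to be a difference of two PD kernels (Schwartz, 1964). Every finite Gram matrix is such a difference, so the requirement cannot be checked on a dataset.

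Da Costa et al. (2023a) therefore posed the problem of deciding which kernels have a positive decomposition, with the geodesic Gaussian kernel as their main example. Extending a Fourier criterion of Liu et al. (2021), they proved that this kernel has one on abelian Lie groups and on symmetric spaces of non-compact type. Their sufficient condition on non-abelian spaces needs a smooth kernel. On a closed manifold, $d$ is not smooth at the cut locus, so the question remained open for rotation groups, Grassmannians and shape spaces.

The closest negative result comes from multidimensional scaling, whose continuum theory uses the assumption that the operator with kernel $d^2$ is trace class (Lim and Mémoli, 2024). Ma and Stepanov (2024) showed, by computing eigenvalues, that this assumption fails on $\mathbb{RP}^n$ for odd $n\ge3$.

In this paper, we identify a geometric obstruction. The distance has a kink along the set of pairs joined by two shortest paths. If this set is curved in at least two directions, no positive decomposition exists. Our results are the following.

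1. Geodesic kernels have a positive decomposition on all complete manifolds of dimension at most two. They have none for generic metrics on any closed manifold of higher dimension.
2. We decide the question on every compact symmetric space. The answer depends neither on the bandwidth nor on the choice of geodesic kernel.
3. We determine the growth of the negative spectrum of random Gram matrices, with matching upper and lower bounds for generic metrics and for real projective spaces.

## 2 BACKGROUND

Throughout, $M$ is a smooth, connected, complete Riemannian manifold without boundary, of dimension $n$. It is *closed* if it is compact. A *kernel* is a symmetric function $k:M^2\to\mathbb R$. It is PD if all its Gram matrices are positive semidefinite. We write $\|\cdot\|_*$ for the nuclear norm of a matrix.

**Definition 2.1.** A kernel $k$ is *decomposable* if $k=k_+-k_-$ for PD kernels $k_\pm$. It is *continuously decomposable* if $k_\pm$ can be chosen continuous.

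Our positive results give continuous decompositions. Our negative results exclude all decompositions, including unbounded and non-measurable ones.

**Definition 2.2.** A *geodesic kernel* is $k(x,y)=f(d(x,y))$ with $f(t)=F(t^q)$. Here $q>0$, the function $F$ is real-analytic on a neighborhood of $[0,\infty)$, and $F'\ne0$ on $(0,\infty)$.

Examples are $\exp(-\lambda d^q)$, $(1+\lambda d^2)^{-\beta}$ and $-d^q$, for all $\lambda,\beta,q>0$.

We use two standard properties of the distance (see, e.g., Villani, 2009, Chapter 10).

- **(G-1)** For $x\ne y$, let $\mathcal U(x,y)$ be the set of unit initial velocities of minimizing geodesics from $x$ to $y$. The one-sided derivative of $d(\cdot,y)$ at $x$ in direction $w$ is $-\max_{e\in\mathcal U(x,y)}\langle e,w\rangle$.
- **(G-2)** On a small coordinate ball, $x\mapsto C|x|^2-d(x,y)^2$ is convex, with one constant $C$ for all $y$ in a given compact set.

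## 3 DECOMPOSABLE GEODESIC KERNELS

We begin with manifolds on which RKKS methods are justified.

**Theorem 3.1 (Existence of a decomposition).** Let $M$ be a finite Riemannian product in which each factor has dimension at most two, has no cut points, or is a round sphere. Then every geodesic kernel on $M$ is continuously decomposable.

Supplement A contains the proof. It first shows that continuous decomposability is a local property and that it suffices to treat $d^2$. By (G-2), the function $d(\cdot,y)^2$ has almost $3/2$ derivatives in $L^2$, whatever the cut locus looks like. More than $n/2$ derivatives give an inner product representation, a classical principle in the theory of integral operators (Birman and Solomyak, 1977). This covers $n\le2$, and the next section shows that this range cannot be enlarged.

## 4 NON-DECOMPOSABLE GEODESIC KERNELS

Section 4.1 exhibits the failure on the rotation group by a direct calculation. Section 4.2 gives the general obstruction. We apply it to symmetric spaces in Section 4.3 and to generic metrics in Section 4.4.

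### 4.1 The Rotation Group

On $SO(3)$, let $d$ be the rotation angle and $f(t)=e^{-\lambda t^2}$. The integral operator of $k$ for Haar probability measure has eigenvalues $a_l/(2l+1)$ with multiplicities $(2l+1)^2$, where
$$
a_l=\frac1\pi\int_0^\pi f(t)\{\cos lt-\cos(l+1)t\}\,dt=\frac{2(-1)^lf'(\pi)}{\pi l^2}+O(l^{-3}).
$$
Since $\sum_l(2l+1)|a_l|=\infty$, the operator is not trace class. By Mercer's theorem, $k$ is not continuously decomposable. The divergence comes from $f'(\pi)\neq0$, that is, from the cut locus.

### 4.2 Creases and Their Rank

**Definition 4.1.** A *crease* is a nonempty embedded submanifold $\Sigma\subset M^2$ of codimension $c\ge1$ with two properties. Both projections $\Sigma\to M$ are submersions, and every pair in $\Sigma$ is joined by at least two minimizing geodesics.

Locally $\Sigma=\{u=0\}$, where $u$ takes values in $\mathbb R^c$ and both $d_xu$ and $d_yu$ are surjective. At a point of $\Sigma$ and for $\theta\in\mathbb R^c$, define the bilinear form
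$$
B_\theta:=\partial_x\partial_y(\theta\cdot u)\big|_{\ker d_xu\times\ker d_yu}. \tag{1}
$$
Any other defining map has the form $Eu$ with an invertible matrix function $E$. This only replaces $\theta$ by $E^\top\theta$ in (1).

**Definition 4.2.** A crease has *rank at least $r$* if $\operatorname{rank}B_\theta\ge r$ at all its points and for all $\theta\ne0$.

**Example 4.1.** On $\mathbb{RP}^n$, the pairs of orthogonal lines form a crease with $u=\langle x,y\rangle$. The form (1) is the inner product on $\{x,y\}^\perp$, which has rank $n-1$. For the antipodal pairs on a sphere, $c=n$ and the rank is zero.

For $c=1$, nondegeneracy of (1) is the rotational curvature condition of Phong and Stein (1986). Parcet et al. (2025) showed that curvature of this kind prevents indicator functions from being Schur multipliers. A geodesic kernel is continuous, and it tolerates one curved direction, as $\mathbb{RP}^2$ shows. It does not tolerate two.

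**Theorem 4.1 (Obstruction).** If $M$ has a crease of rank at least $2$, then no geodesic kernel on $M$ is decomposable. If $M$ is also closed, the integral operators of these kernels are not trace class.

See Supplement B for the proof. We test $k$ against operators of bounded norm that oscillate across $\Sigma$ at frequency $\tau$. For a crease of rank at least $r$, the kink contributes a nonzero multiple of $\tau^{r/2-1}$. Different dyadic frequencies are almost orthogonal, so their contributions add up.

### 4.3 Compact Symmetric Spaces

Let $M$ be a compact Riemannian symmetric space, possibly with flat directions. Fix $o\in M$, and let $\mathfrak a\subset T_oM$ be tangent to a maximal flat torus. The *unit lattice* is $\Lambda=\{H\in\mathfrak a:\operatorname{Exp}_oH=o\}$.

Let $\Delta^+$ be the positive restricted roots, with multiplicities $m_\alpha$. They are normalized so that the Jacobi operator of $H\in\mathfrak a$ has eigenvalues $\alpha(H)^2$ on $\mathfrak a^\perp$. We identify roots with vectors through the metric.

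A vector $v\in\Lambda$ is *relevant* if the Voronoi cells of $0$ and $v$ share a facet. There are finitely many relevant vectors. They generate $\Lambda$, and none is a proper multiple of a lattice vector. For relevant $v$, put
$$
\Delta_v:=\{\alpha\in\Delta^+:\alpha\parallel v,\ \alpha(v)\in2\pi\mathbb Z\},\qquad
\rho(v):=\sum_{\alpha\in\Delta^+\setminus\Delta_v,\ \alpha(v)\ne0}m_\alpha ,
$$
and let $\rho(M):=\max_v\rho(v)$.

**Theorem 4.2 (Classification).** Let $M$ be a compact symmetric space.

(a) If $\rho(M)\le1$, every geodesic kernel on $M$ is continuously decomposable.

(b) If $\rho(M)\ge2$, then $M$ has a crease of rank at least $\rho(M)$, and no geodesic kernel on $M$ is decomposable.

(c) If $\pi_1(M)$ is finite, then $\rho(M)\le1$ if and only if $M$ is a product of round spheres and round real projective planes.

The proof is given in Supplement C.

Consequently, no geodesic kernel has an RKKS on any of the following spaces:

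- $SO(m)$ and $SU(m)$ for $m\ge3$;
- real Grassmannians of dimension at least three;
- $\mathbb{CP}^m$ for $m\ge2$, which is Kendall's space of planar shapes with $m+2$ landmarks.

Case (a) includes all flat tori and twisted products such as $(S^2\times S^1)/\{\pm1\}$. Taking $k=-d^2$, we also find that the operator of multidimensional scaling on a compact symmetric space is trace class exactly when $\rho(M)\le1$.

### 4.4 Generic Metrics

In dimension three and above, failure is typical.

**Theorem 4.3 (Generic failure).** On every closed connected manifold of dimension $n\ge3$, there is a $C^\infty$-open and dense set of metrics that have a crease of rank at least $n-1$. For these metrics, no geodesic kernel is decomposable.

Supplement D gives the proof. In particular, decomposability on the round $S^3$ is destroyed by an arbitrarily small perturbation of the metric.

Every continuous kernel on a closed manifold is a uniform limit of finite-rank kernels, which are decomposable. Thus decomposability does not pass to limits, contrary to an example stated in the arXiv version of Da Costa et al. (2023a).

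## 5 GROWTH RATE OF THE NEGATIVE SPECTRUM

The preceding results concern the whole manifold. We now evaluate their effect on finite samples, the setting of Feragen and Hauberg (2016).

**Conditions on the sample:** $M$ is closed and $k$ is a fixed geodesic kernel. The points $X_1,X_2,\dots$ are i.i.d., with a density bounded above and below by positive constants.

**Measure of indefiniteness:** Let $\Gamma_N=(k(X_i,X_j))_{i,j\le N}$, and let $\nu_N$ be the sum of the absolute values of its negative eigenvalues. Then
$$
\nu_N=\tfrac12\big(\|\Gamma_N\|_*-Nf(0)\big). \tag{2}
$$
If $k$ is continuously decomposable, then $\nu_N=O(N)$. For the remaining cases, define $L_2(N):=\log N$, and $L_r(N):=N^{(r-2)/(2n)}$ for $r>2$.

**Theorem 5.1 (Growth rate).** Let $n\ge3$. Almost surely, the following hold as $N\to\infty$.

(a) $\nu_N=O(NL_{n-1}(N))$.

(b) If $M$ has a crease of rank at least $r\ge2$, then $\nu_N=\Omega(NL_r(N))$ and $\nu_N/\|\Gamma_N\|_*\to1/2$.

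In particular, for $\mathbb{RP}^n$ and for the metrics of Theorem 4.3,
$$
\nu_N=\begin{cases}\Theta(N\log N),&n=3,\\ \Theta\big(N^{3(n-1)/(2n)}\big),&n\ge4.\end{cases}
$$

The proof is in Supplement E.

The limit $1/2$ says that negative eigenvalues eventually carry half of the absolute spectrum. Clipping them to zero then changes $\Gamma_N$, in nuclear norm, by an unbounded multiple of $N$. This happens at every fixed bandwidth, although the implied constants depend on the bandwidth.

## 6 CONCLUSION

We decided whether geodesic kernels have an RKKS on all complete surfaces, on all compact symmetric spaces, and for generic metrics on every closed manifold. The obstruction is a crease of rank at least two, and the rank also controls the negative spectrum of Gram matrices. For metrics in dimension $n\ge3$ that are neither generic nor symmetric, we have not proved that this is the only obstruction.

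## References

Birman, M. Sh. and Solomyak, M. Z. (1977). Estimates of singular numbers of integral operators. *Russian Math. Surveys*, 32.

Brandolini, L., Colzani, L., and Travaglini, G. (1997). Average decay of Fourier transforms and integer points in polyhedra. *Ark. Mat.*, 35.

Da Costa, N., Mostajeran, C., Ortega, J.-P., and Said, S. (2023a). Geometric learning with positively decomposable kernels. arXiv:2310.13821.

Da Costa, N., Mostajeran, C., Ortega, J.-P., and Said, S. (2023b). Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270.

DLMF. *NIST Digital Library of Mathematical Functions*.

Feragen, A. and Hauberg, S. (2016). Open problem: Kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? *COLT*.

Feragen, A., Lauze, F., and Hauberg, S. (2015). Geodesic exponential kernels: When curvature and linearity conflict. *CVPR*.

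Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press.

Hörmander, L. (1973). Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.*, 11.

Li, S. (2023). Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558.

Lim, S. and Mémoli, F. (2024). Classical multidimensional scaling on metric measure spaces. *Information and Inference*, 13.

Liu, F., Huang, X., Chen, Y., and Suykens, J. (2021). Fast learning in reproducing kernel Krein spaces via signed measures. *AISTATS*.

Loosli, G., Canu, S., and Ong, C. S. (2016). Learning SVM in Krein spaces. *IEEE TPAMI*, 38.

Ma, T. and Stepanov, E. (2024). On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces. arXiv preprint.

Oglic, D. and Gärtner, T. (2018). Learning in reproducing kernel Krein spaces. *ICML*.

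Ong, C. S., Mary, X., Canu, S., and Smola, A. J. (2004). Learning with non-positive kernels. *ICML*.

Parcet, J., de la Salle, M., and Tablate, E. (2025). The local geometry of idempotent Schur multipliers. *Forum Math. Pi*, 13.

Phong, D. H. and Stein, E. M. (1986). Hilbert integrals, singular integrals, and Radon transforms I. *Acta Math.*, 157.

Sakai, T. (1977). On cut loci of compact symmetric spaces. *Hokkaido Math. J.*, 6.

Schwartz, L. (1964). Sous-espaces hilbertiens d'espaces vectoriels topologiques et noyaux associés. *J. Analyse Math.*, 13.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

---

# Supplementary Material

## A Proof of Theorem 3.1 (Existence of a decomposition)

For $h:U\times V\to\mathbb C$, define the factorization norm
$$
\|h\|:=\inf\Big\{\sup_x\|a(x)\|\sup_y\|b(y)\|:\ h(x,y)=\langle a(x),b(y)\rangle\Big\},
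$$
where $a,b$ are continuous maps into a Hilbert space. Direct sums give $\|\sum_jh_j\|\le\sum_j\|h_j\|$, also for countable sums. Tensor products give $\|hh'\|\le\|h\|\|h'\|$. Any $N\times N$ matrix $(h(x_i,y_j))$ has nuclear norm at most $N\|h\|$.

We call $h$ *factorable at* $(x_0,y_0)$ if its norm is finite on some product neighborhood of this point.

**Lemma A.1.**

(i) A smooth function is factorable at every point.

(ii) If a real $h$ is factorable at $(x_0,y_0)$ and $\Phi$ is analytic near $h(x_0,y_0)$, then $\Phi\circ h$ is factorable there.

(iii) For $q>0$, the kernel $d^q$ is factorable at every diagonal point.

(iv) A kernel that is factorable at every point is continuously decomposable.

*Proof.* (i) After a cutoff, write $h(x,y)=\iint\hat h(\xi,\eta)e^{i\xi\cdot x}e^{i\eta\cdot y}d\xi\, d\eta$ in coordinates. This is a continuous factorization in $L^2(|\hat h|)$, so $\|h\|\le\|\hat h\|_{L^1}$. The same bound holds for $(x,y)\mapsto h(x,t(x-y))$, for every $t>0$.

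(ii) We have
$$
h(x,y)-h(x_0,y_0)=\langle a(x)-a(x_0),b(y)\rangle+\langle a(x_0),b(y)-b(y_0)\rangle .
$$
The norm of this function tends to zero as the neighborhood shrinks. The Taylor series of $\Phi$ then converges in norm.

(iii) In a chart near a diagonal point, $d^2=(x-y)^\top Q(x,y)(x-y)$ with $Q$ smooth and positive definite. Let $\zeta(x,y)$ be a cutoff with small support. Choose $\beta\in C_c^\infty(\mathbb R^n\setminus\{0\})$ with $\sum_{j\ge0}\beta(2^jz)=1$ for $0<|z|\le1$. Then $\zeta d^q=\sum_j2^{-jq}h_j(x,2^j(x-y))$, where
$$
h_j(x,z)=\beta(z)\,\zeta(x,x-2^{-j}z)\,\{z^\top Q(x,x-2^{-j}z)z\}^{q/2}.
$$
The $h_j$ have a common compact support and uniformly bounded derivatives of each order. Hence $\sup_j\|\hat h_j\|_{L^1}<\infty$, and the series converges in norm by the proof of (i).

(iv) A Lebesgue number and a finite partition of unity show that $k$ has finite norm on $Z\times Z$ for every compact $Z\subset M$. Let $(\zeta_i)_{i\ge1}$ be a locally finite partition of unity with compact supports. Then
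$$
\zeta_i(x)\zeta_j(y)k(x,y)=\langle a_{ij}(x),b_{ij}(y)\rangle ,
$$
where $a_{ij}$ and $b_{ij}$ are continuous, are bounded by some $C_{ij}>0$, and vanish outside $\operatorname{supp}\zeta_i$ and $\operatorname{supp}\zeta_j$ respectively.

Put $t_{ij}=2^{-j}/C_{ij}$ for $j>i$, and $t_{ij}=2^iC_{ij}$ for $j\le i$. The sums $a=\bigoplus t_{ij}a_{ij}$ and $b=\bigoplus t_{ij}^{-1}b_{ij}$ converge locally uniformly, and $k(x,y)=\langle a(x),b(y)\rangle$. Since $k$ is real and symmetric, $k=k_+-k_-$ with
$$
k_\pm(x,y)=\tfrac14\operatorname{Re}\langle a(x)\pm b(x),\,a(y)\pm b(y)\rangle.\qquad\square
$$

**Lemma A.2.** Every geodesic kernel is factorable at diagonal points. If $d^2$ is factorable at all other points, every geodesic kernel is continuously decomposable.

*Proof.* On the diagonal, apply Lemma A.1(ii) to $d^q$ and $F$. Off the diagonal, apply it to $d^2$ and $t\mapsto F(t^{q/2})$. Then use Lemma A.1(iv). $\square$

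**Lemma A.3.** Let $\Phi$ be smooth near $d(x_0,y_0)^2$. There are a product neighborhood $U\times V$ of $(x_0,y_0)$ and functions $h_0,h_1,\dots$ on it such that
$$
\|h_j\|\le C2^{j(n-3)/2},\qquad
\sup_{y\in V}\int_U\Big|\Phi(d(x,y)^2)-\sum_{j\le J}h_j(x,y)\Big|^2dx\le C2^{-3J}. \tag{3}
$$

*Proof.* In a chart, put $v_y(x)=\zeta(x)\Phi(d(x,y)^2)$, where the cutoff $\zeta$ equals one on $U$. The Hessian of a Lipschitz convex function is a measure whose local mass is controlled by the Lipschitz constant. By (G-2) and the product rule, $\nabla v_y$ is therefore bounded in $L^\infty\cap BV(\mathbb R^n)$, uniformly in $y\in V$. It follows that
$$
\|\nabla v_y(\cdot+w)-\nabla v_y\|_2^2\le2\|\nabla v_y\|_\infty\|\nabla v_y(\cdot+w)-\nabla v_y\|_1\le C|w|.
$$
Average this over $|w|\le1/R$ and use Plancherel's theorem. For $|\xi|\ge R$, the average of $|e^{i\xi\cdot w}-1|^2$ is bounded below. Hence $\int_{|\xi|\ge R}|\xi|^2|\hat v_y|^2\le C/R$, and so $\int_{|\xi|\ge R}|\hat v_y|^2\le CR^{-3}$.

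Let $\Omega_0$ be the unit ball and $\Omega_j=\{2^{j-1}<|\xi|\le2^j\}$ for $j\ge1$. Define $h_j(x,y)=\int_{\Omega_j}\hat v_y(\xi)e^{i\xi\cdot x}d\xi$. This is an inner product in $L^2(\Omega_j)$ of continuous maps with norms $O(2^{jn/2})$ and $O(2^{-3j/2})$. Both bounds in (3) follow. $\square$

We now prove the theorem. Squared distances add in a product, so by Lemma A.2 it suffices to show that $d^2$ is everywhere factorable on each factor.

- If the factor has dimension at most two, the series in Lemma A.3 with $\Phi(t)=t$ converges in norm. By (3) and continuity, its sum is $d^2$.
- If the factor has no cut points, $d^2$ is smooth.
- On the unit sphere, $d=\pi/2-\arcsin\langle x,y\rangle$. The kernel $\langle x,y\rangle$ has norm one, and the Taylor coefficients of $\arcsin$ are absolutely summable. $\square$

## B Proof of Theorem 4.1 (Obstruction)

We use the following theorem (Hörmander, 1973; Stein, 1993, Chapter IX).

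**Theorem B.1 (Hörmander).** Let $\Psi(\omega,y)$ be real and smooth, and let $p(\omega,y)$ be smooth with compact support. If $\partial_\omega\partial_y\Psi$ has rank at least $l$ on $\operatorname{supp}p$, then the operator with kernel $e^{-i\tau\Psi}p$ has $L^2$ norm $O(\tau^{-l/2})$.

The references treat an invertible $l\times l$ mixed Hessian. The stated form follows by a partition of unity, freezing the remaining variables, and the Cauchy–Schwarz inequality.

**Proposition B.1.** Let $\Sigma$ be a crease of rank at least $r\ge2$, let $(x_0,y_0)\in\Sigma$, and let $k$ be a geodesic kernel. Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$ be two independent i.i.d. samples. Suppose their densities are bounded above and below by positive constants near $x_0$ and near $y_0$, respectively. Then
$$
\mathbb E\,\big\|(k(X_i,Y_j))_{i,j\le m}\big\|_*=\Omega(mL_r(m)).
$$

*Proof.* Since $x_0\ne y_0$, we can work in coordinate boxes around $x_0$ and $y_0$ that have disjoint closures and on which the density bounds hold. As $d_xu$ is surjective, we may write $x=(s,z)\in\mathbb R^c\times\mathbb R^{n-c}$ so that $\Sigma$ is locally the graph $s=\varphi(z,y)$.

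Fix a nonzero radial function $b\ge0$ in $C_c^\infty(\{\theta\in\mathbb R^c:1<|\theta|<2\})$, and let $\psi(w)=\int e^{i\theta\cdot w}b(\theta)d\theta$. Then $\psi$ is a real radial Schwartz function with $\int\psi=0$. The identity $|w|=C_c\int(1-\cos\theta\cdot w)|\theta|^{-c-1}d\theta$ gives
$$
\int|w|\psi(w)\,dw=-C_c(2\pi)^c\int b(\theta)|\theta|^{-c-1}d\theta\ne0. \tag{4}
$$

Choose a nonzero smooth cutoff $a(z,y)\ge0$ and a smooth cutoff $\eta(s)$ that equals one near $\varphi(\operatorname{supp}a)$, both supported in the boxes. Define
$$
A_\tau(x,y):=\tau^{c+r/2}\,\eta(s)\,a(z,y)\,\psi\big(\tau(s-\varphi(z,y))\big),\qquad A^J:=\sum_{j=1}^JA_{2^j}.
$$

**Step 1: the pairing with $k$.** We show that
$$
\iint kA_\tau\,dx\,dy=\tau^{r/2-1}(\kappa+o(1))\quad\text{for some }\kappa\ne0. \tag{5}
$$
Extend $\tilde k=\eta k$ by zero to all $s\in\mathbb R^c$. This function is Lipschitz. Substituting $s=\varphi+w/\tau$ and using $\int\psi=0$, we obtain
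$$
\tau^{1-r/2}\iint kA_\tau=\iint a(z,y)\int\tau\big\{\tilde k(\varphi+w/\tau,z,y)-\tilde k(\varphi,z,y)\big\}\psi(w)\,dw\,dz\,dy .
$$
By (G-1), the difference quotient tends to $-f'(d)h(w)$. Here $h(w)=\max_{e\in\mathcal U(x,y)}\langle e,(w,0)\rangle$, with the Riemannian inner product at $x=(\varphi(z,y),z)$.

Let $\bar h(z,y)$ be the mean of $h$ over the unit sphere of $\mathbb R^c$. Since $h$ is positively homogeneous and $\psi$ is radial, dominated convergence gives the limit
$$
\kappa=-\Big(\int|w|\psi\,dw\Big)\iint a\,f'(d)\,\bar h\,dz\,dy .
$$

We have $h(w)+h(-w)\ge0$. Thus $\bar h\ge0$, with equality only if the functionals $\langle e,\cdot\rangle$, $e\in\mathcal U(x,y)$, all agree on $\mathbb R^c\times\{0\}$.

By Rademacher's theorem, $z\mapsto d((\varphi(z,y),z),y)$ is differentiable at almost every $(z,y)$. At such a point, (G-1) forces these functionals to agree on $\ker d_xu$, which is a complement of $\mathbb R^c\times\{0\}$. They cannot agree on both subspaces, because $\mathcal U(x,y)$ has at least two elements. So $\bar h>0$ almost everywhere. Since $f'$ has constant nonzero sign, (4) gives $\kappa\ne0$.

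**Step 2: operator norms.** We show that, for all multi-indices $\mu,\mu'$,
$$
\|\partial_x^\mu\partial_y^{\mu'}A^J\|_{L^2\to L^2}\le C_{\mu\mu'}2^{J(|\mu|+|\mu'|)}. \tag{6}
$$
Let $p(\theta,z,y)$ be smooth and supported in $\operatorname{supp}b\times\operatorname{supp}a$. Define
$$
T_\tau v(\theta,z)=\int e^{-i\tau\theta\cdot\varphi(z,y)}p(\theta,z,y)v(y)\,dy,\qquad
S_\tau v(s,z)=\tau^{c+r/2}\int e^{i\tau\theta\cdot s}\,T_\tau v(\theta,z)\,d\theta .
$$
By Plancherel's theorem, $S_\tau$ is $(2\pi)^{c/2}\tau^{(c+r)/2}T_\tau$ followed by an isometry.

Consider the mixed Hessian of $\theta\cdot\varphi$ in the variables $(\theta,z)$ and $y$. Its $\theta$-rows form $\partial_y\varphi$, which has rank $c$. Its $z$-rows, restricted to $\ker\partial_y\varphi$, form $-B_\theta$ for the defining map $u=s-\varphi$. So its rank is at least $c+r$, and Theorem B.1 gives $\|S_\tau\|=O(1)$.

The kernel $\partial_x^\mu\partial_y^{\mu'}A_\tau$ is a finite sum of kernels of operators $\tau^l\tilde\eta(s)S_\tau$. Here $l\le|\mu|+|\mu'|$, the function $\tilde\eta$ is a derivative of $\eta$, and the amplitudes $p$ do not depend on $\tau$. Summing a geometric series proves (6) when $|\mu|+|\mu'|\ge1$.

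For $\mu=\mu'=0$, take $p=ba$, so that $A^J=\eta\sum_jS_{2^j}$. The ranges of the $S_{2^j}$ have disjoint frequency supports in $s$. Hence $S_{2^j}^*S_{2^l}=0$ for $j\ne l$.

The kernel of $T_{2^j}T_{2^l}^*$ is an integral in $y$ with phase $2^j\theta\cdot\varphi(z,y)-2^l\theta'\cdot\varphi(z',y)$. Since $\partial_y\varphi$ is surjective, $|\partial_y(\theta\cdot\varphi)|$ is bounded above and below on $\operatorname{supp}p$. So the gradient of the phase has size comparable to $2^{\max(j,l)}$ once $|j-l|$ exceeds a constant. Integration by parts then gives $\|S_{2^j}S_{2^l}^*\|=O(2^{-P\max(j,l)})$ for every $P$. The Cotlar–Stein lemma (Stein, 1993, Chapter VII) bounds $\sum_{j\le J}S_{2^j}$ uniformly in $J$. This proves (6).

**Step 3: discretization.** Choose $\tau=2^J$ with $\tau^n\le m<(2\tau)^n$, and tile $\mathbb R^n$ by cubes of side $1/\tau$. Suppose the points $x_i$ lie in distinct cubes $Q_i$, and the points $y_j$ also lie in distinct cubes. We claim that
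$$
\big\|(A^J(x_i,y_j))_{i,j}\big\|_{\rm op}\le C\tau^n. \tag{7}
$$
Point evaluations are uniformly bounded functionals on the Sobolev space $H^n$ of the unit cube. By the Riesz representation and scaling, every smooth $v$ satisfies
$$
v(x_i)=\sum_{|\mu|\le n}\tau^{n/2-|\mu|}\int w_{i\mu}\,\partial^\mu v,
$$
where $w_{i\mu}$ is supported in $Q_i$ and $\|w_{i\mu}\|_2\le C$. Let $w'_{j\mu'}$ be the corresponding functions for $y_j$. For real vectors $(\sigma_i)$ and $(\sigma'_j)$,
$$
\sum_{i,j}\sigma_i\sigma'_jA^J(x_i,y_j)=\sum_{\mu,\mu'}\tau^{n-|\mu|-|\mu'|}\iint\partial_x^\mu\partial_y^{\mu'}A^J\,\Big(\sum_i\sigma_iw_{i\mu}(x)\Big)\Big(\sum_j\sigma'_jw'_{j\mu'}(y)\Big)dx\,dy.
$$
The cubes are disjoint, so the two sums in parentheses have $L^2$ norms at most $C|\sigma|$ and $C|\sigma'|$. Now (6) gives (7).

**Step 4: random points.** Let $p_X$ be the coordinate density of $X_i$. Let $Z$ be a compact subset of the $x$-box that contains the $x$-supports of all $A_\tau$. For $x\in Z$, let $Q(x)$ be the cube containing $x$, and put $\pi_m(x)=(1-\mathbb P(X_1\in Q(x)))^{m-1}$. Since $\mathbb P(X_1\in Q(x))=O(1/m)$, the function $\pi_m$ is bounded below for large $m$.

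Set $\omega_i=1/(p_X(X_i)\pi_m(X_i))$ if $X_i\in Z$ and no other $X_{i'}$ lies in its cube. Set $\omega_i=0$ otherwise. These weights are bounded, and $\mathbb E[\omega_iv(X_i)]=\int_Zv\,dx$ for bounded $v$. Define $\omega'_j$ in the same way from the $Y_j$.

By (7), the matrix $W_{ij}=\omega_i\omega'_jA^J(X_i,Y_j)$ has operator norm at most $Cm$. Duality of the nuclear and operator norms and independence of the two samples give
$$
Cm\;\mathbb E\|(k(X_i,Y_j))\|_*\ \ge\ \Big|\mathbb E\sum_{i,j}W_{ij}k(X_i,Y_j)\Big|=m^2\Big|\iint kA^J\Big| .
$$
By (5), the last integral has order $J$ if $r=2$ and order $2^{J(r/2-1)}$ if $r>2$. In both cases its order is $L_r(m)$. $\square$

We now prove the theorem. Suppose $k=k_+-k_-$ with arbitrary PD kernels, and let $\phi_\pm$ be their feature maps. Put $Z_l=\{x:k_+(x,x)+k_-(x,x)\le l\}$. We have
$$
k(x,y)=\big\langle(\phi_+(x),\phi_-(x)),\ (\phi_+(y),-\phi_-(y))\big\rangle .
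$$
So every $m\times m$ matrix $(k(x_i,y_j))$ with points in $Z_l$ has nuclear norm at most $lm$. Since $k$ is continuous, the same holds for points in $\overline{Z_l}$.

By Baire's theorem, $O=\bigcup_l\operatorname{int}\overline{Z_l}$ is open and dense. Both projections $\Sigma\to M$ are open maps, so the two preimages of $O$ are open and dense in $\Sigma$. Hence some $(x_0,y_0)\in\Sigma$ has both coordinates in $\operatorname{int}\overline{Z_l}$ for one $l$. Uniform samples from small balls around $x_0$ and $y_0$ now contradict Proposition B.1.

Finally, if the integral operator of $k$ were trace class, then (6) would bound $\iint kA^J$ uniformly in $J$. This contradicts (5). $\square$

## C Proof of Theorem 4.2 (Classification)

Let $G$ be the identity component of the isometry group, and let $K$ be the identity component of the stabilizer of $o$. Write
$$
\mathfrak g=\mathfrak k\oplus\mathfrak p,\qquad\mathfrak k=\mathfrak k_0\oplus\bigoplus_{\alpha\in\Delta^+}\mathfrak k_\alpha,\qquad T_oM=\mathfrak p=\mathfrak a\oplus\bigoplus_{\alpha\in\Delta^+}\mathfrak p_\alpha,
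$$
with $\dim\mathfrak p_\alpha=m_\alpha$. We use the following standard facts (Helgason, 1978, Chapters V and VII; for (S-3), Sakai, 1977).

- **(S-1)** $\mathfrak p=K\cdot\mathfrak a$. For $H\in\mathfrak a$ with $\alpha(H)\ne0$, we have $[\mathfrak k_\alpha,H]=\mathfrak p_\alpha$. The orbit $K\cdot H$ has dimension $\sum_{\alpha(H)\ne0}m_\alpha$.
- **(S-2)** Use a parallel frame along $t\mapsto\operatorname{Exp}_o(tH)$. The Killing field of $X_0+\sum X_\alpha\in\mathfrak p$ equals $X_0+\sum\cos(t\alpha(H))X_\alpha$. The Killing fields of $\mathfrak k_\alpha$ are $\sin(t\alpha(H))X$ with $X\in\mathfrak p_\alpha$, and those of $\mathfrak k_0$ vanish. In particular, $\alpha(\Lambda)\subset\pi\mathbb Z$.
- **(S-3)** $d(o,\operatorname{Exp}_oH)=\operatorname{dist}(H,\Lambda)$ for $H\in\mathfrak a$.

### C.1 Proof of (b)

Let $v$ be relevant, and let $E_v$ be the common facet of the Voronoi cells of $0$ and $v$. A root parallel to $v$ has the constant value $\alpha(v)/2$ on $E_v$. Every other root is nonconstant there. So there is a nonempty relatively open set $\Omega\subset E_v$ on which $\alpha(H)\in\pi\mathbb Z$ holds exactly for $\alpha\in\Delta_v$. Put
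$$
\mathfrak n:=\mathbb Rv\oplus\bigoplus_{\alpha\in\Delta_v}\mathfrak p_\alpha,\qquad c:=\dim\mathfrak n .
$$

**The crease.** Consider the map $G\times\Omega\to M^2$, $(g,H)\mapsto(g\cdot o,\ g\cdot\operatorname{Exp}_oH)$. By (S-2), the image of its differential at $(e,H)$ is
$$
\{(X,\ C_HX+X'):X\in\mathfrak p,\ X'\in\mathfrak n^\perp\},\qquad C_HX:=X_0+\sum_\alpha\cos\alpha(H)\,X_\alpha. \tag{8}
$$
By equivariance, the map has constant rank $2n-c$. Fix $H_0\in\Omega$ and $y_0=\operatorname{Exp}_oH_0$. The image of a small neighborhood of $(e,H_0)$ is an embedded submanifold $\Sigma$ of codimension $c$.

The Killing fields, acting on both coordinates, are tangent to $\Sigma$. So both projections are submersions. By (S-3), the initial velocities $g\cdot H$ and $g\cdot(H-v)$ give two minimizing geodesics. Thus $\Sigma$ is a crease.

**Its normal space.** The map $C_H$ preserves $\mathfrak n$ and $\mathfrak n^\perp$ and is invertible on $\mathfrak n$. Hence (8) gives $\ker d_xu=\mathfrak n^\perp$ at $(o,y_0)$.

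Every nonzero $\xi\in\mathfrak n$ lies in the $K$-orbit of a nonzero multiple of $v$. This is trivial for $c=1$. For $c\ge2$, let $K'$ be the identity component of the stabilizer of $y_0$ in $K$. It preserves $T_{(o,y_0)}\Sigma$ and hence $\mathfrak n$. By (S-2), its Lie algebra contains $\mathfrak k_\alpha$ for all $\alpha\in\Delta_v$. By (S-1), the compact orbit $K'\cdot v$ therefore has dimension $c-1$. So it is the whole sphere of radius $|v|$ in $\mathfrak n$.

**Its rank.** Consider the map $(y,\theta)\mapsto\xi=\nabla_x(\theta\cdot u)(o,y)$, where $y$ ranges over $\{y:(o,y)\in\Sigma\}$. At $y_0$, its $\theta$-derivatives span $\mathfrak n$, and its $y$-derivative modulo $\mathfrak n$ is $B_\theta$. So its rank is $c+\operatorname{rank}B_\theta$.

Dilations of $\xi$ and the local flows of $\mathfrak k$ preserve the set of pairs $(y,\xi)$ obtained in this way. The image of the differential therefore contains $\mathbb R\xi\oplus T_\xi(K\cdot\xi)$. For all $\theta\ne0$, we conclude that
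$$
\operatorname{rank}B_\theta\ \ge\ 1+\dim(K\cdot v)-c=\rho(v)
$$
at $(o,y_0)$. By compactness of $\{|\theta|=1\}$, the same bound holds at nearby points. Shrink $\Sigma$, choose $v$ with $\rho(v)=\rho(M)$, and apply Theorem 4.1. $\square$

### C.2 Structure of $M$ when $\rho(M)\le1$, and proof of (c)

The universal cover of $M$ is $\mathbb R^l\times M_1\times\dots\times M_t$, where each $M_i$ is compact, simply connected and irreducible. Accordingly, $\mathfrak a=\mathbb R^l\oplus\bigoplus\mathfrak a_i$. Fix $i$. Since the relevant vectors span $\mathfrak a$, some relevant $v$ has a nonzero component in $\mathfrak a_i$.

*Suppose $\dim\mathfrak a_i\ge2$.* Let $S$ be the span of the roots $\alpha$ of $M_i$ with $\alpha(v)\neq0$. A root $\beta$ of $M_i$ outside $S$ vanishes on $v$. It is orthogonal to each such $\alpha$, since otherwise the reflected root $s_\beta\alpha\in S$ would force $\beta\in S$. By irreducibility, $S=\mathfrak a_i$. So there are two non-proportional roots $\alpha,\beta$ that do not vanish on $v$.

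If neither is parallel to $v$, both contribute to $\rho(v)$, up to sign. If $\alpha\parallel v$, then the non-proportional roots $\beta$ and $s_\alpha\beta$ both contribute. In either case $\rho(v)\ge2$, a contradiction.

*Suppose $M_i$ has rank one and is not a sphere.* Its positive roots are $\alpha$ and $2\alpha$, with $m_\alpha\ge2$. Its unit lattice $\{H\in\mathfrak a_i:\alpha(H)\in\pi\mathbb Z\}$ is contained in $\Lambda$. If $\alpha\in\Delta_v$, then $v/2\in\Lambda$, which is impossible for a relevant vector. So $\rho(v)\ge m_\alpha\ge2$, again a contradiction.

Thus each $M_i$ is a sphere, of some dimension $n_i\ge2$ and radius $R_i$. Its only positive root is $H\mapsto H_i/R_i$, with multiplicity $n_i-1$, where $H_i$ is the coordinate along a unit vector $e_i\in\mathfrak a_i$. The lattice $\Lambda$ contains $2\pi R_ie_i$ and is invariant under $H_i\mapsto-H_i$. The condition $\rho(M)\le1$ now reads as follows.

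> **(R)** Each relevant vector is either $\pm2\pi R_ie_i$, or has no nonzero sphere coordinate, or has exactly one, which belongs to a sphere with $n_i=2$.

The group $G$ lifts to translations of $\mathbb R^l$ and rotations of the spheres. Take lifts $(z,x_1,\dots,x_t)$ and $(z',y_1,\dots,y_t)$ of $x,y\in M$, and let $d_i$ be the spherical distance between $x_i$ and $y_i$. By (S-1) and (S-3),
$$
d(x,y)=\operatorname{dist}\big((z'-z,d_1,\dots,d_t),\Lambda\big). \tag{9}
$$

If $\pi_1(M)$ is finite, then $l=0$. By (R), $\Lambda$ is then generated by vectors on the coordinate axes. These are $2\pi R_ie_i$ or, when $n_i=2$, possibly $\pi R_ie_i$. By (9), $M$ is isometric to a product of spheres and projective planes. Conversely, every such product satisfies (R). This proves (c). $\square$

### C.3 Proof of (a)

By (R), $\Lambda$ is the orthogonal sum of the lattices $2\pi R_i\mathbb Ze_i$ with $n_i\ge3$ and a lattice $\Lambda'$ in the remaining coordinates. With $D=\operatorname{dist}(\cdot,\Lambda')^2$, formula (9) becomes
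$$
d^2=\sum_{n_i\ge3}d_i^2+D\big(z'-z,(d_i)_{n_i=2}\big).
$$
The first sum has finite factorization norm by Supplement A. By Lemma A.2, it remains to treat the second term on the universal cover. Let $h$ be the rank of $\Lambda'$. We may assume $h\ge1$.

**Fourier coefficients of $D$.** On the Voronoi cell of $\lambda$, we have $\nabla D=2(H-\lambda)$. So the gradient jumps by $-2v$ across $E_v$. Let $\sigma_v$ be surface measure on $E_v$. The facets $E_v$ and $E_{-v}$ coincide on the quotient torus, where
$$
\nabla^2D=2I-\sum_{v\text{ relevant in }\Lambda'}\frac{vv^\top}{|v|}\,\sigma_v
$$
as distributions. For every nonzero frequency $\xi$ of this torus, it follows that
$$
\xi\xi^\top\hat D(\xi)=\sum_v\frac{vv^\top}{|v|}\,\hat\sigma_v(\xi). \tag{10}
$$
By (R), $v_iv_j=0$ for distinct sphere coordinates $i,j$. Hence $\hat D(\xi)=0$ unless $\xi$ has at most one nonzero sphere coordinate.

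We next use a standard estimate for polytopes (cf. Brandolini et al., 1997). Let $P$ be a $j$-dimensional polytope with direction space $V$. Then
$$
\Big|\int_Pe^{-i\xi\cdot H}dH\Big|\le C\sum_{(b_1,\dots,b_j)}\ \prod_{s=1}^j(1+|\xi\cdot b_s|)^{-1},
$$
where the sum is over finitely many orthonormal bases of $V$. To see this, let $\xi_V$ be the projection of $\xi$ to $V$. The estimate is trivial for $|\xi_V|\le1$. Otherwise, the divergence theorem bounds the left side by $|\xi_V|^{-1}$ times the sum of the same quantities over the facets of $P$. Induction on $j$ finishes the argument, with each facet normal as the last basis vector.

Apply this estimate to the facets $E_v$, complete each basis by $v/|v|$, and take the trace in (10). This gives
$$
|\xi|^{1/2}|\hat D(\xi)|\le C\sum_{(b_1,\dots,b_h)}\ \prod_{s=1}^h(1+|\xi\cdot b_s|)^{-1-1/(2h)}.
$$
The right side is summable over any lattice. Therefore
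$$
\sum_\xi(1+|\xi|)^{1/2}|\hat D(\xi)|<\infty. \tag{11}
$$

**Norm of one Fourier mode.** Gegenbauer's connection formula (DLMF, 18.18.16), in its limit to Chebyshev polynomials, gives for $j\ge1$
$$
\cos j\vartheta=\frac j2\sum_{s=0}^{\lfloor j/2\rfloor}\frac{(2j-4s+1)\,(j-s-1)!\,(-\tfrac12)_s}{(\tfrac32)_{j-s}\,s!}\,P_{j-2s}(\cos\vartheta),
$$
where $P_m$ are the Legendre polynomials. The coefficient with $s=0$ is $j!/\{2(\frac12)_j\}=O(\sqrt j)$. All the others are negative, and the coefficients sum to one. So their absolute values sum to $O(\sqrt j)$.

Each $P_m(\langle x,y\rangle)$ is a continuous PD kernel on the unit sphere $S^2$ with unit diagonal, so it has factorization norm one. Hence $\|\cos(jd_i/R_i)\|=O(\sqrt j)$ when $n_i=2$.

**Summation.** The function $D$ is even in each sphere coordinate, and $\xi_iR_i\in\mathbb Z$. Writing $\xi_0$ for the $\mathbb R^l$-component of $\xi$, we have
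$$
D\big(z'-z,(d_i)\big)=\sum_\xi\hat D(\xi)\,e^{i\xi_0\cdot(z'-z)}\prod_{n_i=2}\cos(\xi_id_i).
$$
Each nonzero term has at most one nonconstant cosine. Its norm is therefore $O((1+|\xi|)^{1/2}|\hat D(\xi)|)$, and the series converges in norm by (11). $\square$

## D Proof of Theorem 4.3 (Generic failure)

Suppose $x_0,y_0$ are joined by exactly two minimizing geodesics $\gamma_1,\gamma_2$ and are conjugate along neither. Near this pair, $d=\min(d_1,d_2)$, where $d_i$ is the smooth length function of the geodesics close to $\gamma_i$.

Let $e_i$ and $e_i'$ be the initial and final unit velocities of $\gamma_i$. The function $u=d_1-d_2$ has the nonzero partial gradients $e_2-e_1$ and $e'_1-e'_2$. So $\{u=0\}$ is locally a crease. Its form (1) is $B^{(1)}-B^{(2)}$, where $B^{(i)}$ is $\partial_x\partial_yd_i$ restricted to $(e_1-e_2)^\perp\times(e'_1-e'_2)^\perp$.

Call a metric *good* if it has such a pair with $B^{(1)}-B^{(2)}$ nondegenerate. A good metric has a crease of rank $n-1$. By Theorem 4.1, it suffices to show that good metrics form an open dense set.

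**Openness.** Perturb a good metric slightly. By the implicit function theorem, $d_1$ and $d_2$ persist and change little in $C^2$. By the Arzelà–Ascoli theorem, no other geodesic becomes minimizing between points near $x_0$ and $y_0$. Since $du\ne0$, the perturbed $u$ has a zero near $(x_0,y_0)$, and nondegeneracy persists there.

**Density.** Let $g$ be any metric. Fix $x_0$, and let $y_0$ be a farthest point from it, at distance $L$. By (G-1) at $y_0$, there are at least two minimizing geodesics $\gamma_1,\gamma_2:[0,L]\to M$ from $x_0$ to $y_0$. They meet only at their endpoints.

Choose a smooth $w_0\ge0$ whose zero set is $\gamma_1\cup\gamma_2$. Choose a smooth $\chi\ge0$ that is positive exactly on a short open interval around $L/2$. In Fermi coordinates $(s,z)$ along $\gamma_i$, let $w_i=\chi(s)|z|^2$, cut off to a thin tube that misses the other geodesic. For $\varepsilon,t>0$, define
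$$
g_{\varepsilon,t}:=(1+\varepsilon w_0^2+tw_1+\varepsilon w_2)\,g .
$$
This metric dominates $g$, with equality exactly on $\gamma_1\cup\gamma_2$. So $\gamma_1$ and $\gamma_2$ are its only minimizing geodesics from $x_0$ to $y_0$.

The function $w_0^2$ vanishes to fourth order on the geodesics. Hence the index form on normal fields along $\gamma_1$ is
$$
I_t(V)=I_0(V)+t\int_0^L\chi|V|^2ds,
$$
where $I_0$ is the index form of $g$. On fields that vanish at both ends, $I_0\ge0$. If such a field has $I_t(V)=0$, it is a $g$-Jacobi field that vanishes on an interval, so $V=0$. Thus the endpoints are not conjugate along $\gamma_1$. The same argument applies to $\gamma_2$.

Let $\mathcal J_i$ be the matrix of normal Jacobi fields along $\gamma_i$ with $\mathcal J_i(0)=0$ and $\mathcal J_i'(0)=I$. Then
$$
\partial_x\partial_yd_i(a,b)=-\langle a^\perp,\mathcal J_i(L)^{-1}b^\perp\rangle, \tag{12}
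$$
where $\perp$ denotes the component normal to $\gamma_i$. Since $e_2\notin(e_1-e_2)^\perp$ and $e'_2\notin(e'_1-e'_2)^\perp$, the form $B^{(2)}$ is nondegenerate. It does not depend on $t$. The Jacobi equation along $\gamma_1$ has coefficients that are affine in $t$, so $B^{(1)}(t)$ is analytic in $t>0$.

We claim that $B^{(1)}(t)\to0$ as $t\to\infty$. For normal vectors $a,b$, let $Q_t(a,b)$ be the minimum of $I_t(V)$ subject to $V(0)=a$ and $V(L)=b$. Integration by parts and (12) give
$$
Q_t(a,b)-Q_t(a,0)-Q_t(0,b)=2\,\partial_x\partial_yd_1(a,b). \tag{13}
$$
Let $Q_\infty(a,b)$ be the infimum of $I_0(V)$ under the additional constraint $V=0$ on $\operatorname{supp}\chi$. Then $Q_t\le Q_\infty$.

The form $I_1$ is coercive on $H_0^1$, so the minimizers $V_t$ for $t\ge1$ are bounded in $H^1$. It follows that $\int\chi|V_t|^2=O(1/t)$. Every weak limit of $V_t$ therefore satisfies the additional constraint, and lower semicontinuity of $I_0$ gives $Q_t\to Q_\infty$.

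The constraint separates the two ends of $\gamma_1$, so $Q_\infty(a,b)=Q_\infty(a,0)+Q_\infty(0,b)$. The claim follows from (13).

Thus $\det(B^{(1)}(t)-B^{(2)})$ is analytic on $(0,\infty)$ and nonzero for large $t$. It is therefore nonzero for some $t\in(0,\varepsilon)$. The corresponding metrics $g_{\varepsilon,t}$ are good, and they converge to $g$ in $C^\infty$ as $\varepsilon\to0$. $\square$

## E Proof of Theorem 5.1 (Growth rate)

**Upper bound in expectation.** Cover $M^2$ by product neighborhoods of two kinds. At diagonal points, take neighborhoods on which $\|k\|<\infty$, as provided by Lemma A.2. At other points, take the neighborhoods $U\times V$ of Lemma A.3 for $\Phi(t)=F(t^{q/2})$, with $U\cap V=\emptyset$.

Choose a finite partition of unity on $M$ so fine that each piece $\eta(x)\eta'(y)k(x,y)$ is supported in one of these neighborhoods. A piece of the first kind contributes $O(N)$ to $\|\Gamma_N\|_*$.

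For a piece of the second kind, split $k$ as in (3), with $2^J$ of order $N^{1/n}$. The terms $h_0,\dots,h_J$ contribute at most
$$
CN\sum_{j\le J}2^{j(n-3)/2}=O(NL_{n-1}(N)).
$$
The matrix of the remainder has zero diagonal, because $U\cap V=\emptyset$. By (3), its expected squared Frobenius norm is $O(N^22^{-3J})$. Since $\|\cdot\|_*\le\sqrt N\|\cdot\|_F$, its expected nuclear norm is $O(N^{1+(n-3)/(2n)})$. Altogether, $\mathbb E\|\Gamma_N\|_*=O(NL_{n-1}(N))$.

**Lower bound in expectation.** Let $m=\lfloor N/2\rfloor$. The nuclear norm of $\Gamma_N$ is at least that of its submatrix $(k(X_i,X_{m+j}))_{i,j\le m}$. Proposition B.1 gives $\mathbb E\|\Gamma_N\|_*=\Omega(NL_r(N))$.

**Concentration.** Replacing one point changes one row and one column of $\Gamma_N$. This changes $\|\Gamma_N\|_*$ by at most $4\|k\|_\infty\sqrt N$. For every $\delta>0$, McDiarmid's inequality gives
$$
\mathbb P\Big(\big|\|\Gamma_N\|_*-\mathbb E\|\Gamma_N\|_*\big|>\delta N\log N\Big)\le2\exp\Big(-\frac{\delta^2\log^2N}{8\|k\|_\infty^2}\Big).
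$$
The right side is summable in $N$. By the Borel–Cantelli lemma, $\|\Gamma_N\|_*=\mathbb E\|\Gamma_N\|_*+o(N\log N)$ almost surely.

Parts (a) and (b) now follow from (2). The last assertion follows by taking $r=n-1$, which Example 4.1 and Theorem 4.3 allow. $\square$
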